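# Kalman smoothing below the effective rank: look-ahead truncation and a cube-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast Kalman filters represent the state covariance as the prior covariance minus a low-rank term. With $b$ observations per timestep and a prior that decorrelates in $\tau\ge1$ timesteps, an accurate filter of this kind can need rank of order $b\tau$. We ask what can be done with a much smaller rank. If the truncation discards only what the next few observations cannot see, a filter of rank $k$ preconditions the data covariance with condition number at most $1/(1-e^{-2(\lfloor k/b\rfloor+1)/\tau})$, at any signal-to-noise ratio. In the worst case no truncation rule does better. As a result, the smoothed mean of a $d$-dimensional linear-Gaussian model can be computed to relative accuracy $\varepsilon$, in exact arithmetic, with $O(R)$ products with the dynamics matrix or its transpose per timestep, where

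$$R=\min\{d,\ \tau^{1/2}\ell,\ (b\tau)^{1/3}\ell^{2/3},\ (b\tau\ell)^{1/2}\},\qquad \ell=\log(1/\varepsilon)\ge 1.$$

When the dynamics may vary with time and are accessible only through such products, we prove a matching lower bound for all randomized algorithms. It requires $\ell$ and $R$ to exceed absolute constants, and at least $3+R/b$ timesteps. For fixed $b$ and $\varepsilon$ and large $d$, the optimal cost therefore grows as the cube root of the correlation time.

**Keywords:** covariance approximation, low rank methods, matrix-vector complexity, preconditioning, state-space models

## 1 Introduction

In many large state-space models the state evolves slowly and only a few of its components are measured at any moment. Estimating the state then means combining information collected over long periods. The Kalman filter and smoother do this exactly, but they manipulate $d\times d$ covariance matrices and cannot be used when the dimension $d$ is large.

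Two kinds of approximation are common. The first replaces the posterior covariance by a matrix of low rank (Chandrasekar et al., 2008; Schmidt et al., 2023). The second, introduced by Paninski (2010) and developed by Pnevmatikakis et al. (2014), keeps the prior covariance and subtracts a low-rank perturbation, which is truncated by an SVD. To retain a fraction $\theta$ of the perturbation, their analysis calls for a rank $k$ of order $b\tau\log(1/(1-\theta))$, where $b$ is the number of observations per timestep and $\tau$ is the correlation time. Each timestep costs $O(k)$ products with the dynamics and $O(k^2d)$ further operations. Pförtner et al. (2025) interpret the truncation as added process noise, and use the resulting variances to bound the error.

These methods become expensive when $\tau$ is large. Conjugate gradient methods avoid the covariances altogether (Cohn et al., 1998), but their usual convergence bounds deteriorate with the signal-to-noise ratio (SNR). Pnevmatikakis et al. (2014) also tried a combination, with their low-rank smoother as a preconditioner, and found numerically that the total cost is smallest at an intermediate threshold. Their theory describes only the limit $\theta\to1$. This suggests a question. *If the low-rank filter only has to serve as a preconditioner, how small should its rank be, what should it keep, and what does smoothing then cost?*

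In this paper we answer all three parts. The filter should keep whatever the next few observations will see. We determine exactly the best worst-case condition number at every rank, and show that this rule attains it while the SVD rule does not. For fixed $b$ and accuracy and large $d$, the best rank is of order $\tau^{1/3}$. The number of products per timestep falls from order $\tau$ to order $\tau^{1/3}$, and the remaining arithmetic from $\tau^2d$ to $\tau^{1/3}d$. For time-varying dynamics we prove that the number of products is optimal, up to a constant factor, jointly in $d$, $b$, $\tau$ and the accuracy.

Several ingredients have antecedents. Chandrasekar et al. (2008) let the observations guide a Cholesky truncation of the covariance itself, and give conditions under which their filter equals the Kalman filter. Our retained term is a Nyström approximation. Our upper bound spreads each discarded term over nearby noise terms, in the spirit of support theory (Boman and Hendrickson, 2003).

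Our lower bound uses the hidden random matrix method (Braverman et al., 2020; Dereziński et al., 2026). The known sharp bounds for positive definite systems of condition number $\kappa$, of order $\sqrt\kappa\log(1/\varepsilon)$, use a dimension at least quadratic in the number of products (Dereziński et al., 2026; Shamir, 2026). The bounds in linear dimension lose logarithmic factors and do not capture the accuracy (Braverman et al., 2020; Wu and Fang, 2026). We need both features, and obtain them from a new estimate for the resolvent of a random unitary matrix.

## 2 Basic setup

For $t=1,\dots,T$, let

$$x_t=A_tx_{t-1}+\xi_t,\quad \xi_t\sim\mathcal N(0,V_t),\qquad y_t=B_tx_t+\eta_t,\quad \eta_t\sim\mathcal N(0,W_t),\tag{1}$$

with independent noises and $V_t,W_t\succ0$. Here $x_t\in\mathbb R^d$, and $B_t$ is $b\times d$ with $1\le b\le d$. Zero rows are allowed. We set $A_1=0$, and $A_t=0$, $B_t=0$ for $t>T$. We write $\Phi_{r,t}=A_r\cdots A_{t+1}$, with $\Phi_{t,t}=I$.

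Let $C_{0,t}=\mathrm{Cov}(x_t)$ be the prior covariance. Throughout we assume that

$$V_t\succeq(1-\rho^2)C_{0,t}\quad\text{for all }t,\qquad \rho=e^{-1/\tau},\quad\tau\ge1.\tag{2}$$

This says that $A_t$ contracts by a factor $\rho$ in coordinates that whiten the prior. If $A$ is constant, stable and normal, commutes with $V$, and the prior is stationary, as in Pnevmatikakis et al. (2014), then (2) holds for any $\rho\ge\|A\|$. We do not otherwise assume normality or stationarity, and we place no restriction on the SNR.

Stack the states into $X$ and the observations into $Y$. Let $\Gamma=\mathrm{Cov}(X)$, $B=\mathrm{blkdiag}\{B_t\}$ and $W=\mathrm{blkdiag}\{W_t\}$. The data covariance and the smoothed mean are

$$K=B\Gamma B^T+W,\qquad s=\mathbb E(X|Y)=\Gamma B^TK^{-1}Y.$$

With $\|v\|_M^2=v^TMv$, we call an estimate $\hat s$ *$\varepsilon$-accurate* if

$$\|\hat s-s\|_{\Gamma^{-1}}\le\varepsilon\|Y\|_{K^{-1}}.\tag{3}$$

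Equivalently, every linear functional of the trajectory is correct to within $\varepsilon\|Y\|_{K^{-1}}$ prior standard deviations. Remark B.1 treats posterior standard deviations.

An algorithm is given $\tau$, $C_{0,t}$, $B_t$, $W_t$ and $Y$. It learns about the dynamics only through *products*, meaning evaluations of $A_tv$ or $A_t^Tv$ for a time $t$ and vector $v$ of its choice. We write $\chi$ for the time needed for one product or one multiplication by $C_{0,t}$. Arithmetic is exact.

## 3 Look-ahead Kalman filtering

We first describe all the truncation rules that we will compare. Start from $\tilde P_1=C_{0,1}$ and $\Delta_1=0$. Given the predictive covariance $\tilde P_t$, perform the usual update

$$\tilde S_t=B_t\tilde P_tB_t^T+W_t,\qquad J_t=\tilde P_tB_t^T\tilde S_t^{-1},\qquad \tilde C_t=\tilde P_t-J_t\tilde S_tJ_t^T.$$

Then propagate the perturbation and discard a part $\Delta_{t+1}$ of it:

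$$G_{t+1}=A_{t+1}(C_{0,t}-\tilde C_t)A_{t+1}^T,\qquad 0\preceq\Delta_{t+1}\preceq G_{t+1},\qquad \tilde P_{t+1}=C_{0,t+1}-(G_{t+1}-\Delta_{t+1}).$$

By induction, $\tilde C_t\preceq\tilde P_t\preceq C_{0,t}$. We call this a *truncated filter*, and $\max_t\operatorname{rank}(C_{0,t}-\tilde P_t)$ its *rank*. The fast filter of Pnevmatikakis et al. (2014) is an example. Since

$$\tilde P_{t+1}=A_{t+1}\tilde C_tA_{t+1}^T+V_{t+1}+\Delta_{t+1},\tag{4}$$

a truncated filter is the exact Kalman filter of the *inflated model*, in which $V_t$ is replaced by $V_t+\Delta_t$ (Pförtner et al., 2025). Let $\tilde K$ be the data covariance of the inflated model. We measure the quality of the filter by $\kappa$, the ratio of the largest to the smallest eigenvalue of $K^{-1}\tilde K$.

### 3.1 The look-ahead truncation rule

Why should a filter of small rank be of any use? A truncation may inject noise as large as the prior variance, while the true model injects only about $2/\tau$ of that variance per timestep. But suppose the injected noise is invisible to the next $w$ observations. The data then cannot tell whether it arrived at once or gradually, so we may compare it with the true noise of $w+1$ timesteps together.

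**Definition 3.1.** *A truncated filter has horizon $w\ge0$ if $O_t\Delta_t=0$ for all $t$, where $O_t$ stacks the matrices $B_{t+j}\Phi_{t+j,t}$ for $0\le j<w$.*

This condition is easy to enforce. Write $G_t=LL^T$, let the columns of $Q$ be an orthonormal basis of the row space of $O_tL$, and put

$$L_t=LQ,\qquad \tilde P_t=C_{0,t}-L_tL_t^T,\qquad \Delta_t=L(I-QQ^T)L^T.\tag{5}$$

Then $O_t\Delta_t=0$, and $L_t$ has at most $bw$ columns. We call (5) the *look-ahead rule*. It uses future observation matrices and dynamics, but no future data. A timestep at which nothing is discarded also satisfies Definition 3.1.

### 3.2 Analysis of the condition number

The following results are proved in appendix A.

**Theorem 3.2.** *Under (2), every truncated filter with horizon $w$ satisfies*

$$K\preceq\tilde K\preceq\frac{K}{1-\rho^{2(w+1)}}.$$

The bound does not involve $d$, $T$ or the SNR. It also gives a new meaning to the rank estimate of Pnevmatikakis et al. (2014). Their number of blocks, $k_U=\lceil\log(1-\theta)/(2\log\rho)\rceil$, is the least integer with $1-\rho^{2k_U}\ge\theta$. So the look-ahead rule achieves $\kappa\le1/\theta$ with rank at most $b(k_U-1)$, and this remains true for $\theta$ close to zero.

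**Theorem 3.3.** *Fix $b$, $\rho$ and $k\ge0$, and let $m=\lfloor k/b\rfloor+1$. On every model satisfying (2), the look-ahead rule with $w=m-1$ gives a filter of rank at most $k$ with $\kappa\le1/(1-\rho^{2m})$. Conversely, for every $\sigma>0$ there is a stationary model with $A=\rho I$ on which every truncated filter of rank at most $k$ has*

$$\kappa\ge\frac1{1-\rho^{2m}/(1+\sigma^2)^2}.$$

*Hence the best worst-case condition number at rank $k$ is exactly $1/(1-\rho^{2m})$.*

The converse applies even to rules that know the entire model in advance. It shows that rank of order $b\tau$ is needed to keep $\kappa$ bounded as $\tau$ grows. At smaller ranks the choice of rule matters.

**Proposition 3.4.** *Let $b=1$, $\tau\ge2$ and $1\le k\le\tau$. There is a stationary model with $A=\rho I$ on which keeping the $k$ leading eigenpairs of each $G_t$ gives $\kappa\ge c\tau$, for an absolute constant $c>0$.*

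Up to a constant, this is no better than rank zero. The look-ahead rule gives $\kappa\le1+\tau/(2k+2)$ on the same model.

## 4 Fast forward-backward smoothing

We now solve $Kz=Y$ by preconditioned conjugate gradients (PCG), with preconditioner $\tilde K$. The useful point is that the rank affects only the cost of finding the gains $J_t$. Once these are stored, an iteration costs the same at every rank.

### 4.1 The look-ahead smoothing algorithm

To multiply by $\Gamma B^T$, and hence by $K$, start from $\lambda_{T+1}=f_1=0$ and compute

$$\lambda_t=B_t^Tz_t+A_{t+1}^T\lambda_{t+1},\qquad f_{t+1}=A_{t+1}(f_t+C_{0,t}B_t^Tz_t),\qquad [\Gamma B^Tz]_t=C_{0,t}\lambda_t+f_t.\tag{6}$$

To compute $u=\tilde K^{-1}r$, start from $p_1=h_T=0$ and run the standard innovation and disturbance recursions (Durbin and Koopman, 2012):

$$\begin{aligned}\nu_t&=r_t-B_tp_t,& p_{t+1}&=A_{t+1}(p_t+J_t\nu_t),\\ u_t&=\tilde S_t^{-1}\nu_t-J_t^Th_t,& h_{t-1}&=A_t^T(h_t+B_t^Tu_t).\end{aligned}\tag{7}$$

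The first line applies the matrix $\mathcal L$ for which $\mathcal L\tilde K\mathcal L^T=\mathrm{blkdiag}\{\tilde S_t\}$. The second applies $\mathcal L^T\mathrm{blkdiag}\{\tilde S_t^{-1}\}$. Together, (6) and (7) use four products and $O(\chi+bd)$ time per timestep.

We truncate only once every $m$ timesteps, so that the look-ahead windows do not overlap.

---

**Algorithm 1** Look-ahead smoother with period $m$ and $N$ iterations

1. Let $L_1$ have no columns.
2. **for** $t=1$ to $T$ **do**
   - Compute $\tilde P_tB_t^T=C_{0,t}B_t^T-L_t(B_tL_t)^T$. Store $J_t$ and a Cholesky factor $\tilde S_t^{1/2}$.
   - Set $L_{t+1}=A_{t+1}[L_t\ \ J_t\tilde S_t^{1/2}]$.
   - If $m$ divides $t$, truncate $L_{t+1}$ by (5) with $w=m-1$.
3. Run $N$ iterations of PCG on $Kz=Y$ from zero, using (6) and (7), to obtain $\hat z$.
4. Return $\hat s=\Gamma B^T\hat z$.

If $m=1$, every $L_t$ is empty and the products in step 2 are skipped.

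---

### 4.2 Analysis of the cost

Recall that $\ell=\log(1/\varepsilon)$ and

$$R=\min\{d,\ \tau^{1/2}\ell,\ (b\tau)^{1/3}\ell^{2/3},\ (b\tau\ell)^{1/2}\}.\tag{8}$$

**Theorem 4.1.** *Assume (2) and $\ell\ge1$. An $\varepsilon$-accurate estimate can be computed deterministically with $O(R)$ products and $O((R+b)(\chi+bd))$ time per timestep, on average over the timesteps. The storage is $O(bd)$ per timestep, plus a single workspace of size $O((R+b)d)$. If $R<d$, Algorithm 1 achieves this with $m=\lceil R/b\rceil$ and $N=\lceil R\rceil$.*

The proof is in appendix B. For $m\le\tau$, the gains cost $O(bm)$ products per timestep and the iterations cost $O(\ell\sqrt{\tau/m})$. Balancing these gives the cube root, which is the smallest term of (8) when $b\le\tau^{1/2}\ell$, $\ell\le b\tau$ and $d$ is large. The corresponding threshold $\theta=1-\rho^{2m}$ is of order $(\ell/b\tau)^{2/3}$. Thus for slow dynamics the best threshold is close to zero.

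One might hope to improve on this by recursion, or by randomized sketching. For time-varying dynamics this is impossible.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $\ell\ge17$, $R\ge360$ and $T\ge3+R/b$. Suppose that a randomized algorithm satisfies*

$$\mathbb E\|\hat s-s\|^2_{\Gamma^{-1}}\le\varepsilon^2\|Y\|^2_{K^{-1}}$$

*for all data $Y$ and all models (1)–(2) with parameters $d,b,\tau,T$. Then on some input it uses at least $cRT$ products in expectation. This holds even if $C_{0,t}=I$, the $V_t$ are known, and each $A_t$ is zero or $\rho$ times an orthogonal matrix.*

The proof is in appendix C. The hard model observes half of the state, rotates the state by unknown matrices, and observes the same half again. Smoothing then requires a resolvent of the product of the rotations, and every factor of that product must be queried many times. A larger state hides the rotations better, but takes longer to observe, and meanwhile the process noise makes the resolvent easier to compute. This competition produces the same four terms as (8).

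## 5 Discussion

We have shown that a low-rank perturbative filter remains useful far below the rank at which it is accurate. With look-ahead truncation it has the best possible worst-case condition number at each rank. Used as a preconditioner, it attains the optimal number of products for smoothing with time-varying dynamics. The filter can be reused for new data with the same observation matrices, at $O(\lceil R\rceil)$ products per timestep.

Several limitations remain. Theorem 4.2 counts products and is not a lower bound on arithmetic. It also uses dynamics that change with time. For a constant matrix $A$, Theorems 3.2, 3.3 and 4.1 apply, but we do not know whether the cube root is optimal. Algorithm 1 returns the smoothed mean and not the marginal variances. Finally, we have not studied rounding errors or carried out numerical experiments, and the constants in Theorem 4.2 have not been optimized.

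# Supplementary Material

## A Condition number of truncated filters

### A.1 Proof of Theorem 3.2

For $0\le j\le w$, let $D_{r,j}=\Phi_{r,r-j}\Delta_{r-j}\Phi_{r,r-j}^T$, with $D_{r,j}=0$ if $r-j<1$. Define

$$E_r=\sum_{j=0}^w\rho^{-2(j+1)}D_{r,j}.$$

**Lemma A.1.** *If the filter has horizon $w$, then $E_r\preceq\tilde P_r$ for all $r\le T$.*

*Proof.* We use induction, starting from $E_1=0$. Let $E_r'$ be the sum defining $E_r$ without its last term. Then $0\preceq E_r'\preceq\tilde P_r$, and $B_rE_r'=0$ by Definition 3.1. Therefore

$$\tilde C_r=(I-J_rB_r)\tilde P_r(I-J_rB_r)^T+J_rW_rJ_r^T\succeq E_r'.$$

Using (4), then (2), then $\tilde P_{r+1}\preceq C_{0,r+1}$, we obtain

$$\rho^2E_{r+1}=A_{r+1}E_r'A_{r+1}^T+\Delta_{r+1}\preceq\tilde P_{r+1}-V_{r+1}\preceq\tilde P_{r+1}-(1-\rho^2)C_{0,r+1}\preceq\rho^2\tilde P_{r+1}.\qquad\square$$

Now fix $z$, and define $\lambda_t$ by (6), with $\lambda_t=0$ for $t>T$. Since $z^TY=\sum_t\lambda_t^T\xi_t+\sum_tz_t^T\eta_t$,

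$$z^TKz=\sum_t\lambda_t^TV_t\lambda_t+z^TWz,\qquad z^T(\tilde K-K)z=\sum_t\lambda_t^T\Delta_t\lambda_t.\tag{9}$$

In particular $K\preceq\tilde K$. For $0\le j\le w$ we have

$$\lambda_t=\sum_{i<j}\Phi_{t+i,t}^TB_{t+i}^Tz_{t+i}+\Phi_{t+j,t}^T\lambda_{t+j},$$

and $\Delta_t$ annihilates the sum. Hence $\lambda_t^T\Delta_t\lambda_t=\lambda_{t+j}^TD_{t+j,j}\lambda_{t+j}$. Multiply by $\rho^{-2(j+1)}$ and sum over $j$ and $t$. By Lemma A.1, (2) and (9),

$$\Big(\sum_{j=0}^w\rho^{-2(j+1)}\Big)z^T(\tilde K-K)z=\sum_r\lambda_r^TE_r\lambda_r\le\sum_r\lambda_r^TC_{0,r}\lambda_r\le\frac{z^TKz}{1-\rho^2}.$$

Since $(1-\rho^2)\sum_{j=0}^w\rho^{-2(j+1)}=\rho^{-2(w+1)}-1$, the theorem follows. $\square$

### A.2 Proof of Theorem 3.3

The first assertion follows from (5) and Theorem 3.2. For the converse, take $d=bm$, $T=2m$, $A=\rho I$, $C_{0,t}=I$ and $W_t=\sigma^2I$. Divide the coordinates into $m$ groups of size $b$, and observe group $j$ at times $j$ and $m+j$. Let $Y'$ and $Y''$ be the two halves of the data. In the true model,

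$$\mathrm{Cov}(Y''|Y')=\Big(1+\sigma^2-\frac{\rho^{2m}}{1+\sigma^2}\Big)I.$$

Let $D=\mathrm{blkdiag}\{I_b,\rho I_b,\dots,\rho^{m-1}I_b\}$. In the inflated model, $Y''$ equals $Dx_{m+1}$ plus a noise that is independent of $(x_{m+1},Y')$ and has covariance at least $I-D^2+\sigma^2I$. In that model, therefore,

$$\mathrm{Cov}(Y''|Y')\succeq(1+\sigma^2)I-D(I-\tilde P_{m+1})D.$$

The subtracted matrix has rank at most $k<d$, so the right side has the eigenvalue $1+\sigma^2$.

Conditional covariances are Schur complements, which are monotone and homogeneous. So $\tilde K\preceq\mu K$ implies $\mu\ge1/(1-\rho^{2m}/(1+\sigma^2)^2)$. The smallest eigenvalue of $K^{-1}\tilde K$ is at most one, because $y_1$ has the same covariance in both models. This proves the lower bound, and letting $\sigma\to0$ gives the last assertion. $\square$

### A.3 Proof of Proposition 3.4

Take $d=k+1$, $C_{0,t}=I$, $n=\lfloor\tau\rfloor$ and $T=k+n$. At time $i\le k$, observe coordinate $i$ with noise variance $1$. At the last $n$ times, observe coordinate $k+1$ with noise variance $199$.

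Nothing is discarded up to time $k+1$. For $k+2\le t\le T$, induction shows that $G_t$ is diagonal. Its first $k$ entries are $\rho^{2(t-i)}/2\ge e^{-4}/2$, and its last entry is $\rho^2/200$, which is smaller. The last entry is therefore discarded every time.

Let $z$ equal one at the last $n$ times and zero elsewhere. Then $z^TKz\le n^2+199n$. For $t>k$, the last coordinate of $\lambda_t$ is at least $(T-t+1)/e$. By (9),

$$z^T\tilde Kz\ge\frac{\rho^2}{200e^2}\sum_{i=1}^{n-1}i^2.$$

The ratio is at least a constant times $\tau$. As in A.2, the smallest eigenvalue of $K^{-1}\tilde K$ is at most one. $\square$

## B Cost of the look-ahead smoother

Define $\phi(m)=2\operatorname{arccosh}(e^{m/\tau})$ and $\psi(a)=\max\{a,\sqrt a\}$. The inequality $\cosh x\le\min\{e^x,e^{x^2/2}\}$ for $x\ge0$, and the identity $\operatorname{arccosh}(e^a)=a+\log(1+\sqrt{1-e^{-2a}})$, give

$$2\psi(m/\tau)\le\phi(m)\le5\psi(m/\tau).\tag{10}$$

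*Proof of Theorem 4.1.* Suppose first that $R<d$. Then $b(m-1)<R$ and $bm\le2d$.

**Accuracy.** The filter has horizon $m-1$, so $\kappa\le1/(1-\rho^{2m})$. Equivalently, $(\sqrt\kappa-1)/(\sqrt\kappa+1)\le e^{-\phi(m)}$. With $z=K^{-1}Y$, the standard PCG bound (Golub and Van Loan, 1996) gives

$$\|\hat z-z\|_K\le2e^{-N\phi(m)}\|Y\|_{K^{-1}}.$$

Since $m\ge\max\{1,R/b\}$,

$$\frac{\ell}{\psi(m/\tau)}\le\min\Big\{\ell\sqrt\tau,\ \ell\sqrt{b\tau/R},\ \ell b\tau/R\Big\}\le R.$$

The last inequality holds because, whichever of the last three terms of (8) equals $R$, the corresponding term here also equals $R$. By (10), $N\phi(m)\ge2\ell\ge\log(2/\varepsilon)$. Finally, $\|\hat s-s\|_{\Gamma^{-1}}\le\|\hat z-z\|_K$, because $B\Gamma B^T\preceq K$. This proves (3).

**Cost.** The factor $L_t$ always has fewer than $2bm$ columns. We form $O_tL$ by propagating these columns through the look-ahead window, and the windows are disjoint. Step 2 thus uses at most $4bm\le8b(m-1)$ products with each $A_t$ if $m\ge2$, and none if $m=1$.

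The gain computation and the multiplications by $B_t$ take $O(b\chi+b^2md)$ time per timestep. Computing $Q$ and $LQ$ takes $O(b^3m^3+b^2m^2d)=O(b^2m^2d)$ time once every $m$ timesteps. Steps 3 and 4 use $O(N)$ products and $O(N(\chi+bd))$ time per timestep. Only the current $L_t$ and its propagated copy need to be kept. These bounds give the stated cost.

If $R=d$, store $G_t$ as a dense matrix and never truncate. This takes $2d$ products and $O(d\chi+bd^2)$ time per timestep. Then $\tilde K=K$, and one application of (7) and (6) gives $s$. $\square$

**Remark B.1.** One further pass gives accuracy in the posterior precision $H=\Gamma^{-1}+B^TW^{-1}B$, again at any SNR. Let $r=Y-K\hat z$, and now let $\tilde\Gamma,\tilde K$ refer to the filter of rank zero. Add to $\hat s$ the smoothed mean $\tilde\Gamma B^T\tilde K^{-1}r$ of the inflated model, which is $p_t+C_{0,t}(h_t+B_t^Tu_t)$ in the notation of (7). The new error is

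$$\delta=\tilde\Gamma B^T\tilde K^{-1}r-\Gamma B^TK^{-1}r.$$

We have $B\delta=W(K^{-1}-\tilde K^{-1})r$ and $W\preceq K\preceq\tilde K$, so $\|B\delta\|_{W^{-1}}\le\|r\|_{K^{-1}}$. Also $V_t+\Delta_t\preceq C_{0,t}$, so $\tilde\Gamma\preceq\Gamma/(1-\rho^2)$ and $\|\delta\|_{\Gamma^{-1}}\le(1+(1-\rho^2)^{-1/2})\|r\|_{K^{-1}}$. Hence $\|\delta\|_H\le3\sqrt\tau\,\varepsilon\|Y\|_{K^{-1}}$.

## C Lower bound on the number of products

### C.1 The resolvent of a random unitary matrix

**Lemma C.1.** *Let $q\ge1$, $n\ge2q+1$ and $0<\beta<1$. Let $U$ be a Haar-distributed $n\times n$ unitary matrix, let $M=(I-\beta U)^{-1}$, and fix a unit vector $u$. Suppose that an algorithm accesses $U$ only by multiplying vectors by $U$ or $U^*$, and that with probability at least $1/2$ it uses at most $q$ multiplications. Then its output $\hat v$ satisfies*

$$\mathbb E\|\hat v-(M-M^*)u\|^2\ge\frac{e^{-14}\beta^{18q}}{1-\beta^2}.$$

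*Proof.* Put $\varphi=\log(1/\beta)$. Let $\mathcal F_j$ contain the algorithm's internal randomness and its first $j$ queries and answers. Learning that $U^*g=v$ is the same as learning that $Uv=g$. So after $j$ queries $U$ is known on a subspace $\mathcal D_j$.

We may assume that each forward query is a unit vector orthogonal to $\mathcal D_j$, and that each adjoint query is a unit vector orthogonal to $U\mathcal D_j$. Replace redundant queries by new ones, and continue up to $q$ queries if the algorithm stops early. Then $\dim\mathcal D_j=j$ for $j\le q$.

By invariance of Haar measure and induction on $j$, conditionally on $\mathcal F_j$ the restriction of $U$ to $\mathcal D_j^\perp$ is a uniformly distributed isometry onto $(U\mathcal D_j)^\perp$. Writing $\Pi$ for orthogonal projections, define

$$\tilde U_j=U\Pi_{\mathcal D_j},\qquad M_j=(I-\beta\tilde U_j)^{-1},\qquad o_j=\Pi_{\mathcal D_j^\perp}M_ju,\qquad F_j=\Pi_{\mathcal D_j^\perp}M_j\big|_{(U\mathcal D_j)^\perp}.$$

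The map $F_j$ acts between two spaces of dimension $n-j$, and it is a contraction. Indeed, if $g\perp U\mathcal D_j$ and $x=M_jg$, then $x=g+\beta\tilde U_jx$ is an orthogonal sum. Hence $\|F_jg\|^2=\|g\|^2-(1-\beta^2)\|\Pi_{\mathcal D_j}x\|^2$.

**Step 1: the conditional variance.** Multiplying $U-\tilde U_j$ by a scalar $\omega$ with $|\omega|=1$ preserves its conditional law. The resolvent is analytic in $\omega$ on the closed unit disc, and equals $M_j$ at $\omega=0$. Averaging over $\omega$ gives

$$\mathbb E(M|\mathcal F_j)=M_j,\qquad\mathbb E\big((M-M_j)^2|\mathcal F_j\big)=0.\tag{11}$$

Taking squared norms in $Mu-u=\beta UMu$ and in $M_ju-u=\beta\tilde U_jM_ju$ gives

$$(1-\beta^2)\|Mu\|^2=2\operatorname{Re}u^*Mu-1,\qquad(1-\beta^2)\|M_ju\|^2=2\operatorname{Re}u^*M_ju-1-\beta^2\|o_j\|^2.$$

Subtracting and using (11),

$$\mathbb E\big(\|(M-M_j)u\|^2\,\big|\,\mathcal F_j\big)=\frac{\beta^2\|o_j\|^2}{1-\beta^2}.\tag{12}$$

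By the second part of (11), $Mu$ and $M^*u$ are conditionally uncorrelated. So the conditional variance of $(M-M^*)u$ is at least (12). Also, conditioning reduces variance on average and $o_0=u$, so $\mathbb E\|o_j\|^2\le1$. It remains to show that $o_q$ is not too small.

**Step 2: the effect of one query.** Fix $j<q$, write $o=o_j$ and $F=F_j$, and let $p=n-j$, so that $p-2\ge q$. We have $\tilde U_{j+1}=\tilde U_j+gv^*$, with unit vectors $v\perp\mathcal D_j$ and $g\perp U\mathcal D_j$. One of these is chosen by the algorithm, and the other is conditionally uniform on its sphere. The Sherman–Morrison formula gives

$$o_{j+1}=\Pi_{v^\perp}\Big(o+\frac{\beta(v^*o)Fg}{1-\beta v^*Fg}\Big),\qquad F_{j+1}=\Pi_{v^\perp}\Big(F+\frac{\beta Fgv^*F}{1-\beta v^*Fg}\Big)\Big|_{g^\perp}.\tag{13}$$

In orthonormal bases beginning with $g$ and $v$, the matrix $F_{j+1}$ is the Schur complement of the leading entry of $F-\beta^{-1}vg^*$. If $F$ is invertible, then

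$$|\det F_{j+1}|=|\det F|\,\frac{|\beta-g^*F^{-1}v|}{|1-\beta v^*Fg|}.$$

Average over the phase of the random vector. By Jensen's formula, the logarithm of the numerator has mean at least $\log\beta$, and that of the denominator has mean zero. Since $F_0=I$, induction shows that $F_j$ is almost surely invertible and

$$\mathbb E\log|\det F_j|\ge-j\varphi.\tag{14}$$

**Step 3: the decay of $o_j$.** We claim that

$$\mathbb E\big(\log\|o_{j+1}\|^2\,\big|\,\mathcal F_j\big)\ge\log\|o\|^2-2\varphi+\frac{2\log|\det F|-2}{q}.\tag{15}$$

Changing the phase of the random vector replaces $\beta$ by $\omega\beta$ in the formula for $o_{j+1}$ in (13). Call the result $o(\omega)$. It is analytic on the closed unit disc. We use the fact that $\log\|f\|$ is subharmonic for any analytic vector-valued function $f$.

For an adjoint query, $v$ is random. The mean of $\log\|o(\omega)\|^2$ over the circle is at least $\log\|\Pi_{v^\perp}o\|^2$. The ratio $\|\Pi_{v^\perp}o\|^2/\|o\|^2$ has a $\mathrm{Beta}(p-1,1)$ law, so its logarithm has mean $-1/(p-1)$. This implies (15), since $|\det F|\le1$.

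For a forward query, $g$ is random. Choose an $\mathcal F_j$-measurable orthogonal projection $\Pi$ of rank $p-2$ in $\mathcal D_j^\perp$ that annihilates $v$ and $o$. Then $\Pi o(0)=0$. So

$$f(\omega)=(I-\Pi)o(\omega)+\omega^{-1}\Pi o(\omega)$$

is analytic, and has the same norm as $o(\omega)$ on the circle. At the origin,

$$\|f(0)\|^2=\|o\|^2-|v^*o|^2+|v^*o|^2\beta^2\|\Pi Fg\|^2\ge\|o\|^2\beta^2\|\Pi Fg\|^2,$$

because $\beta\|\Pi Fg\|\le1$.

Let $\sigma_1,\dots,\sigma_{p-2}$ be the nonzero singular values of $\Pi F$. By interlacing, and because $F$ is a contraction, their product is at least $|\det F|$. Let $g_i$ be the coordinates of $g$ along the corresponding right singular vectors, and put $a=\sum_{i\le p-2}|g_i|^2$. Concavity gives

$$\log\|\Pi Fg\|^2\ge\log a+\sum_i\frac{|g_i|^2}{a}\log\sigma_i^2.$$

Each weight $|g_i|^2/a$ has mean $1/(p-2)$. The variable $a$ has a $\mathrm{Beta}(p-2,2)$ law, so $\mathbb E\log a\ge-2/(p-2)$. Thus $\log\|\Pi Fg\|^2$ has conditional mean at least $(2\log|\det F|-2)/(p-2)$. This proves (15).

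**Step 4: conclusion.** Summing (15) over $j<q$ and using (14) gives $\mathbb E\log\|o_q\|^2\ge-4q\varphi-2$. Since $\mathbb E\|o_q\|^2\le1$, the negative part of $\log\|o_q\|^2$ has mean at most $4q\varphi+3$. By Markov's inequality, $\|o_q\|^2\ge e^{-12}\beta^{16q}$ with probability at least $3/4$.

So with probability at least $1/4$, this bound holds and the algorithm has stopped within $q$ queries. This event is $\mathcal F_q$-measurable, and $\mathcal F_q$ determines $\hat v$ on it. By Step 1, the mean squared error is at least $\tfrac14e^{-12}\beta^{16q+2}/(1-\beta^2)$. $\square$

### C.2 Proof of Theorem 4.2

Set

$$q=\lfloor R/360\rfloor,\qquad n=3q,\qquad m=\lceil2n/b\rceil.$$

Then $4n\le d$ and $3m\le3+R/b\le T$.

**The model.** Identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that adjoints correspond to transposes. Write the first $4n$ coordinates of the state as $(x',x'')\in\mathbb C^n\times\mathbb C^n$. Any remaining coordinates are unobserved and have dynamics $\rho I$. For unitary $U$, define

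$$\mathcal R(U)=\frac12\begin{bmatrix}I+U&I-U\\I-U&I+U\end{bmatrix}.$$

This matrix is unitary, and $\mathcal R(U)\mathcal R(U')=\mathcal R(UU')$.

Divide time into $\lfloor T/3m\rfloor$ epochs of length $3m$. At any leftover times put $A_t=0$, $V_t=I$ and $B_t=0$. Number the times within an epoch from $1$ to $3m$, and set:

- $A_1=0$ and $V_1=I$;
- $A_t=\rho\mathcal R(U_t)$ for $m<t\le2m$, where all the $U_t$, in all epochs, are independent and Haar distributed;
- $A_t=\rho I$ at the other times, and $V_t=(1-\rho^2)I$ for all $t>1$.

Then $C_{0,t}=I$, condition (2) holds, and the epochs are independent.

Split the $2n$ real coordinates of $x'$ into $m$ groups of size at most $b$. Observe group $j$ at time $j$ with gain $\rho^j$, and again at time $2m+j$ with gain $\rho^{m+1-j}$. Give each observation noise variance equal to one minus its squared gain. All other rows of the $B_t$ are zero and have data zero. Collect the two rounds of observations into $y^{(1)},y^{(2)}\in\mathbb C^n$. In every epoch, take the data to be $y^{(1)}=u$ and $y^{(2)}=0$, for a fixed unit vector $u$.

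**The smoothed mean.** Fix an epoch, and let $U=U_{2m}\cdots U_{m+1}$, $Z=(I+U)/2$ and $\gamma=\rho^{3m+1}$. The gains were chosen so that

$$\mathrm{Cov}(x_m,y^{(1)})=\rho^m\begin{bmatrix}I\\0\end{bmatrix},\qquad\mathrm{Cov}(y^{(2)},x_m)=\frac{\rho^{2m+1}}2\begin{bmatrix}I+U&I-U\end{bmatrix}.$$

The data covariance of the epoch is therefore

$$\begin{bmatrix}I&\gamma Z^*\\\gamma Z&I\end{bmatrix}.$$

Let $\beta=e^{-\phi(3m+1)}$, so that $\gamma=2\sqrt\beta/(1+\beta)$, and let $M=(I-\beta U)^{-1}$. Then

$$I-\gamma^2Z^*Z=\frac{(I-\beta U)(I-\beta U^*)}{(1+\beta)^2}.$$

The part of $K^{-1}Y$ belonging to this epoch is thus $z^{(1)}=(1+\beta)^2MM^*u$ and $z^{(2)}=-\gamma Zz^{(1)}$. Using $M-M^*=\beta(U-U^*)MM^*$, we obtain

$$\mathbb E(x_m''|Y)=\frac{\rho^{2m+1}}2(I-U^*)z^{(2)}=-\rho^{-m}(M-M^*)u.\tag{16}$$

The epoch contributes $u^*z^{(1)}=(1+\beta)^2\|Mu\|^2$ to $\|Y\|_{K^{-1}}^2$. Its mean over $U$ is $(1+\beta)^2/(1-\beta^2)\le4/(1-\beta^2)$.

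The vectors $x_m''$ of the different epochs jointly have identity prior covariance. So $\|\hat s-s\|^2_{\Gamma^{-1}}$ is at least the sum of their squared errors. Averaging the accuracy guarantee over the random model shows that, in at least half of the epochs, the algorithm estimates $(M-M^*)u$ with mean squared error at most

$$\frac{8\varepsilon^2}{1-\beta^2}.\tag{17}$$

Call these epochs *good*.

**The size of $\beta$.** By (10), $\log(1/\beta)\le20\psi(m/\tau)$. If $m=1$, then $q\psi(m/\tau)=q\tau^{-1/2}\le\ell/360$. Otherwise $m\le12q/b$, and (8) gives

$$q\psi(m/\tau)\le\max\Big\{\Big(\frac{12q^3}{b\tau}\Big)^{1/2},\ \frac{12q^2}{b\tau}\Big\}\le\frac{\ell}{360}.$$

In both cases $\beta^{18q}\ge\varepsilon$. Since $\varepsilon\le e^{-17}$, the lower bound in Lemma C.1 is strictly larger than (17).

**Counting products.** Fix a good epoch and a time $t$ in it with $m<t\le2m$. The matrix $U$ is Haar distributed and independent of all the random rotations other than $U_t$. Treat those rotations as internal randomness of the algorithm. A product with $A_t$ or $A_t^T$ can then be simulated by one multiplication by $U$ or $U^*$, and all other products are free.

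By Lemma C.1 and (17), the algorithm makes more than $q$ products at time $t$ with probability greater than $1/2$. There are at least $T/(12m)$ good epochs, each containing $m$ such times. The expected total number of products is therefore at least

$$\frac{T}{12m}\cdot m\cdot\frac q2=\frac{Tq}{24}\ge\frac{RT}{17280}.$$

Some realization of the model attains this average. $\square$
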